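\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oC}{\overline{C}}
\newenvironment{proof}{\noindent\textbf{Proof.}\ }{\hfill$\square$\medskip}

\begin{document}
\title{\bfseries\large Range and rate of the central limit theorem for moving excursions of positively correlated spatiotemporal Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume $M(T)$ of the excursion set of a stationary spatiotemporal Gaussian field above a level $u(T)\to\infty$ is studied on the windows $T^{\gamma}K\times[0,T]$. The covariance $C$ is continuous, non-negative and vanishes at infinity. Under long-range dependence, Leonenko and Ruiz-Medina proved asymptotic normality for $u^2(T)=o(\log T)$. We assume $C(h)=O(1/\log\|h\|)$ and a doubling condition at the origin, and put no restriction on the growth of the level. The Wasserstein distance between the standardized volume and the normal law is shown to have the exact order $\min\{1,\sqrt{\Var M(T)}/\E M(T)\}$. The central limit theorem holds if and only if this quantity tends to zero. This criterion can fail under any slower bound on the decay of $C$. When moreover $C(h)=o(1/\log\|h\|)$, the levels at which the reduction principle holds are also determined. The results are applied to separable and Gneiting covariances, and extended to time-dependent fields on the sphere.
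\end{abstract}

\section{Introduction}

\subsection{Connections with Statistical Physics}
The volume of an excursion set is the first Minkowski functional. These functionals describe random patterns in porous media and complex fluids \cite{Mecke}, and they are used to test cosmological maps for Gaussianity. To examine rare features of a pattern, the threshold is raised as the observation window grows. Two sources of fluctuation then compete. One is the slowly varying background created by long-range dependence (LRD). The other is the random number and size of the small islands that form the excursion set. A test calibrated on the background alone has the wrong variance once the islands dominate. One therefore needs to know for which thresholds a normal approximation is valid, with which variance, and with which error.

\subsection{State of the art}
For fixed levels, limit theorems under LRD rest on the reduction principle \cite{Taqqu,DM,IL}, which replaces a functional by its leading Hermite component. Spatiotemporal results are given in \cite{LRM23,MRV} and, more recently, in \cite{LMNP,RM}.

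Moving levels were studied for processes by Berman \cite{B79,B92}. His central limit theorems use either the dominance of the first Hermite component, or a moving average representation with integrable kernel. At the level of the maximum he obtained compound Poisson limits \cite{B80}. For fields with integrable covariance, Pham \cite{Pham} proved a Wasserstein bound of logarithmic order, for levels growing like a small power of $\log T$. Dalmao et al.\ \cite{DLMM} treat high-level crossings of mixing processes. In discrete time, Scheffel, Oesting and Stupfler \cite{SOS} prove a reduction principle for growing thresholds. Kulik and Soulier \cite{KS} show, for stochastic volatility models, that long memory stops affecting the tail empirical process at high thresholds.

Our starting point is Theorem 4 of Leonenko and Ruiz-Medina \cite{LRM}. It concerns spatiotemporal Gaussian fields with non-negative covariance and LRD, observed on $T^{\gamma}K\times[0,T]\subset\R^{d+1}$. Under a decay condition on the covariance, it gives the reduction principle, and hence a normal limit, when $u^2(T)=o(\log T)$.

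\subsection{Our contribution}
As in \cite{LRM}, the covariance $C$ is continuous, non-negative and vanishes at infinity. Covariances that change sign, which \cite{Pham} allows in the integrable case, are not treated. Neither isotropy nor regular variation is required.

The main result is Theorem \ref{main}. If $C(h)=O(1/\log\|h\|)$ and a doubling condition holds at the origin, then the sojourn measure $M(T)$ above any level $u(T)\to\infty$ satisfies
\[
d_W\left(\frac{M(T)-\E M(T)}{\sqrt{\Var M(T)}},\mathcal N\right)\asymp\min\left\{1,\frac{\sqrt{\Var M(T)}}{\E M(T)}\right\},
\]
where $\mathcal N$ is standard normal. The central limit theorem holds exactly when the right-hand side tends to zero. Proposition \ref{sharp} shows that the logarithmic bound cannot be relaxed. For the Gneiting covariances of Section \ref{examples}, the necessary and sufficient condition reads
\[
2(1+\gamma d)\log T+(\kappa-1)\log\log T-u^2(T)\to+\infty,
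\]
with an explicit $\kappa$.

Two further results strengthen \cite[Theorem 4]{LRM} under its own hypotheses. By Theorem \ref{below}, the standardized sojourn measure stays asymptotically normal if the LRD assumption is dropped and $u^2(T)=o(\log T)$ is replaced by $\limsup u^2(T)/\log T<2(1+\gamma d)$. This constant is optimal. By Theorem \ref{red}(i), the reduction principle itself holds up to an explicit multiple of $\log T$.

No reduction principle can cover the whole range. We use the zero-bias form of Stein's method, due to Goldstein and Reinert \cite{GR}; see also \cite{CGS}. The coupling comes from the Gaussian covariance identity \cite{HPS}, whose use in Stein's method goes back to \cite{Chat,NP}. It pins the field to the level at two random points, as in the covariance formulas of \cite{Plackett,BMR}. Bounding the distance from below through the third cumulant is an idea known on Wiener chaos \cite{NP15}.

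Section \ref{prel} contains preliminaries, and Section \ref{coup} constructs the coupling. Section \ref{sbelow} treats levels below the extremal one. Section \ref{sred} studies the variance and the reduction principle. The main theorem and the examples are in Section \ref{smain}. Section \ref{sph} deals with the sphere.

\section{Preliminaries}\label{prel}
Points of space--time $\R^{d}\times\R$, $d\ge1$, are written $x,y,z$, and lags are written $h=(h_s,h_t)$. Let $K\subset\R^d$ be compact with non-empty interior, let $\gamma\ge0$, and put
\[
D=D_T=T^{\gamma}K\times[0,T],\qquad |D|=|K|\,T^{1+\gamma d},\qquad T\ge1 .
\]

\noindent\textbf{Condition 1}. $Z$ is a measurable, centered, stationary Gaussian field on $\R^{d+1}$. Its covariance $C$ is continuous, $C(0)=1$, $C\ge0$, and $C(h)\to0$ as $\|h\|\to\infty$. The level $u=u(T)$ tends to infinity.

\medskip
The letters $k$ and $c$ denote positive constants that do not depend on $T$ and may change from line to line. Inequalities are meant for all large $T$, and $f\asymp g$ means $cg\le f\le kg$. Let $\phi(\cdot)$ and $\Phi$ be the standard normal density and distribution function. We abbreviate $\phi=\phi(u)$ and $p=1-\Phi(u)$, so that $\phi/(2u)\le p\le\phi/u$. Define
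\[
M=M(T)=\int_D\I_{Z(x)\ge u}\,dx,\qquad \mu=\E M=|D|p,\qquad \sigma^2=\Var M,
\]
\[
W_T=\frac{M-\mu}{\sigma},\qquad r_T=\frac{\sigma}{\mu},\qquad
\sigma_1^2=\int_{D^2}C(x-y)\,dx\,dy,\qquad \oC_T=\frac{\sigma_1^2}{|D|^2}.
\]
The distance $d_W(X,\mathcal N)$ is the supremum of $|\E g(X)-\E g(\mathcal N)|$ over $1$-Lipschitz functions $g$.

\begin{remark}\label{nec}
Since $M\ge0$, we have $W_T\ge-1/r_T$. Hence $r_T\to0$ is always necessary for $W_T\Rightarrow\mathcal N$.
\end{remark}

For $0<\eps<1$ and $A>0$, put
\begin{gather*}
V(\eps)=|\{h:1-C(h)<\eps\}|,\qquad N(\eps)=|\{(x,y)\in D^2:1-C(x-y)<\eps\}|,\\
L(A)=\sup_{x\in D}|\{y\in D:u^2C(x-y)>A\}| .
\end{gather*}
If $C(h)=1$, then $C(jh)=1$ for all integers $j$, so $h=0$. The sets $\{1-C<\eps\}$ are therefore bounded neighborhoods of the origin which shrink to it, and $0<V(\eps)<\infty$. The background and the islands will be measured, respectively, by
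\[
\ell=u\phi\,|D|\,\oC_T,\qquad v=V(u^{-2}).
\]

\begin{lemma}\label{geo}
Under \textbf{Condition 1}:
\begin{itemize}
\item[(i)] $\sup_{x\in D}\int_DC(x-y)\,dy\le k|D|\oC_T$.
\item[(ii)] $N(\eps)\le|D|V(\eps)$, and the ratio of the two sides tends to $1$ as $\eps\to0$, uniformly in $T\ge1$.
\item[(iii)] $V(\theta\eps)\le2\sqrt\theta\,V(\eps)$ for $0<\theta\le1$ and all small $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $D_T=\mathcal L_TD_1$ for a linear map with $\|\mathcal L_T^{-1}\|\le1$. Hence $D+D-D$ is covered by $n$ translates $D+h_j$, with $n$ depending only on $K$. By $C\ge0$ and the Cauchy--Schwarz inequality,
\[
|D|\int_{D-D}C(h)\,dh\le\sum_{j=1}^n\Cov\Big(\int_DZ,\int_{D+h_j}Z\Big)\le n\sigma_1^2 .
\]
This gives (i). Next, $N(\eps)=\int_{\{1-C<\eps\}}|D\cap(D+h)|\,dh$. The ratio $|D\cap(D+h)|/|D|$ equals $|D_1\cap(D_1+\mathcal L_T^{-1}h)|/|D_1|$, which tends to $1$ as $h\to0$, uniformly in $T$. This gives (ii). Finally, the triangle inequality in $L^2$ gives $1-C(2h)\le4(1-C(h))$. Thus $V(\eps/4)\le V(\eps)/2$, and (iii) follows by iteration.
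\end{proof}

Let $q(\rho)$ be the density at $(u,u)$ of a standard normal pair with correlation $\rho\in[0,1)$:
\begin{equation}\label{q}
q(\rho)=\frac{\phi^2e^{u^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}},\qquad
q(1-\eps)=\frac{\phi\,e^{-u^2\eps/(4-2\eps)}}{\sqrt{2\pi\eps(2-\eps)}} .
\end{equation}
In particular, $q\ge\phi^2$, and
\begin{equation}\label{qb}
\frac{\phi\,e^{-u^2\eps/2}}{4\sqrt\eps}\le q(1-\eps)\le\frac{\phi\,e^{-u^2\eps/4}}{\sqrt\eps},\qquad
q(\rho)\le e^{-4u^2/7}\quad(\rho\le3/4).
\end{equation}
The classical identity $\Gamma(x,y):=\Cov(\I_{Z(x)\ge u},\I_{Z(y)\ge u})=\int_0^{C(x-y)}q(\rho)\,d\rho$ and Fubini's theorem give
\begin{equation}\label{var}
\sigma^2=\int_0^1q(\rho)N(1-\rho)\,d\rho,\qquad \sigma_1^2=\int_0^1N(1-\rho)\,d\rho .
\end{equation}
Keeping only $1-\rho\in[\eps,2\eps]$ and using Lemma \ref{geo}(ii), we get, for all small $\eps$,
\begin{equation}\label{low0}
\sigma^2\ge c\,|D|\,\phi\,\sqrt\eps\,V(\eps)\,e^{-u^2\eps}.
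\end{equation}
The bound $q\ge\phi^2$ and the choice $\eps=u^{-2}$ yield
\begin{equation}\label{low}
\sigma^2\ge\phi^2\sigma_1^2,\qquad \mu\ell\le\phi^2\sigma_1^2\le2\mu\ell,\qquad \sigma^2\ge c\mu v .
\end{equation}

\section{A coupling for spatiotemporal sojourn measures}\label{coup}
Let $\zeta$ be standard normal, and let $(x,y,\rho)$ have the probability density
\[
\sigma^{-2}q(\rho)\,\I_{0<\rho<C(x-y)}\quad\text{on }D^2\times(0,1),
\]
with $Z$, $\zeta$ and $(x,y,\rho)$ independent. Given $(x,y,\rho)$, put $s=\rho/C(x-y)$ and
\[
U=(U_1,U_2)=\big(Z(x),\ sZ(y)+\sqrt{1-s^2}\,\zeta\big).
\]
This is a standard normal pair with correlation $\rho$. Gaussian regression gives $Z(z)=Z^\circ(z)+\langle\lambda(z),U\rangle$, with $Z^\circ$ independent of $U$. Replace $U$ by $(u,u)$, and define
\[
Z^*(z)=Z^\circ(z)+\langle\lambda(z),(u,u)\rangle,\qquad M^*=\int_D\I_{Z^*(z)\ge u}\,dz,\qquad W_T^*=\frac{M^*-\mu}{\sigma}.
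\]
Let $t=t(z)$ and $t'=t'(z)$ be the larger and the smaller of $C(z-x)$ and $C(z-y)$. Write $a=C(z-x)$ and $b=sC(z-y)$. The shift $m=Z^*(z)-Z^\circ(z)$ and the variance $\eta^2$ of $\langle\lambda(z),U\rangle$ are
\begin{equation}\label{reg}
m=\frac{u(a+b)}{1+\rho}\le2ut,\qquad \eta^2=\frac{a^2+b^2-2\rho ab}{1-\rho^2}\le\frac{2t^2}{1-\rho}.
\end{equation}
The variance $\tau^2=1-\eta^2$ of $Z^\circ(z)$ is positive for $z\ne x$. Indeed, since $s<1$, the relation $Z(z)=\langle\lambda,U\rangle$ would force $\lambda_2=0$ and then $C(z-x)=1$.

Call $z$ \emph{discordant} if $\I_{Z(z)\ge u}\ne\I_{Z^*(z)\ge u}$. Let $\Pi(z)$ be the probability of this event given $(x,y,\rho)$.

\begin{lemma}\label{point}
Let $u\ge2$ and $z\ne x$. If $t\le1/4$, then
\begin{equation}\label{p1}
\Pi(z)\le\phi\,t\Big(2ue^{2u^2t}+\frac{3}{\sqrt{1-\rho}}\Big),\qquad \Pi(z)\le5p\,e^{2u^2t}.
\end{equation}
For every value of $t$,
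\begin{equation}\label{p2}
\Pi(z)\le2e^{-u^2(1-t)/64}+\I_{1-t<2\min(1-\rho,\,t')}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $z$. At any $w\ge1$, the density $\phi(w/\tau)/\tau$ of $Z^\circ$ is at most $\phi(w)$. If $t\le1/4$, then $u-m\ge u/2\ge1$, so
\[
\PP(Z^\circ<u\le Z^*)\le m\,\phi(u-m)\le m\phi e^{um},\qquad \PP(Z<u\le Z^\circ)\le\phi\eta/\sqrt{2\pi}.
\]
Moreover,
\[
\PP(Z^\circ<u\le Z)-\PP(Z<u\le Z^\circ)=\Phi(u/\tau)-\Phi(u)\le\phi\eta .
\]
The last inequality follows from $p\le\phi/u$ if $\eta\ge1/u$, and from $1/\tau-1\le\eta^2$ otherwise. Thus $\Pi\le\phi(me^{um}+2\eta)$, and (\ref{reg}) gives the first bound in (\ref{p1}). For the second, use $\Pi\le p+\PP(Z^*\ge u)$ and $\PP(Z^*\ge u)\le\phi(u-m)/(u-m)\le4pe^{um}$.

For (\ref{p2}), suppose the indicator vanishes, and let $\eps=1-\max(a,b)\ge1-t$. Then $\min(a,b)-\rho\le\min(t',1-\rho)\le\eps/2$. Hence
\[
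u-m=u\,\frac{\eps-(\min(a,b)-\rho)}{1+\rho}\ge\frac{u\eps}4,\qquad \tau^2\le1-\max(a,b)^2\le2\eps .
\]
Therefore $\PP(Z^*\ge u)\le e^{-u^2\eps/64}$. Together with $p\le e^{-u^2/2}$, this proves (\ref{p2}).
\end{proof}

\begin{theorem}\label{zb}
Under \textbf{Condition 1}, for every $f\in C^1(\R)$,
\begin{equation}\label{zero}
\E[W_Tf(W_T)]=\E f'(W_T^*).
\end{equation}
For fixed $A>0$ and $t_0\in(0,1/4]$,
\begin{equation}\label{stein}
d_W(W_T,\mathcal N)\le\frac2\sigma\,\E|M^*-M|\le\frac k\sigma\Big(\ell+p\,e^{2t_0u^2}L(A)+1\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $X,X'$ be independent centered Gaussian vectors with covariance $\Sigma$, and let $F,G$ be $C^1$ functions with bounded gradients. The covariance identity \cite{HPS} states that
\[
\Cov(F(X),G(X))=\int_0^1\E\big\langle\Sigma\nabla F(X),\nabla G(sX+\sqrt{1-s^2}X')\big\rangle\,ds .
\]
Take smooth distribution functions $g_n$ with $g_n'$ supported in $[u-1/n,u+1/n]$, and put $M_n=\int_Dg_n(Z(z))\,dz\in[0,|D|]$. Apply the identity to Riemann sums for $M_n$, and pass to the limit by mean-square continuity. This gives
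\[
\Cov(f(M_n),M_n)=\int_0^1\int_{D^2}C(x-y)\,\E\big[f'(M_n)g_n'(U_1)g_n'(U_2)\big]\,dx\,dy\,ds .
\]
Let $\phi_\rho$ be the density of $U$, where $\rho=sC(x-y)$. The expectation in the integrand equals
\[
\int_{\R^2}g_n'(w_1)g_n'(w_2)\,\phi_\rho(w)\,\E f'\Big(\int_Dg_n\big(Z^\circ(z)+\langle\lambda(z),w\rangle\big)\,dz\Big)\,dw .
\]
Since $\tau>0$ for $z\neq x$, the set $\{z:Z^*(z)=u\}$ is almost surely null. So this expression converges to $q(\rho)\E[f'(M^*)\mid x,y,\rho]$ as $n\to\infty$. It is bounded by $(1-s^2)^{-1/2}\sup_{[0,|D|]}|f'|$, which is integrable in $s$. Dominated convergence and the substitution $\rho=sC(x-y)$ give $\Cov(f(M),M)=\sigma^2\E f'(M^*)$. After an affine change of variable, this is (\ref{zero}).

For $1$-Lipschitz $g$, the equation $f'(w)-wf(w)=g(w)-\E g(\mathcal N)$ has a solution with $\|f''\|_\infty\le2$ \cite[Lemma 2.4]{CGS}. With (\ref{zero}), this proves the first inequality in (\ref{stein}).

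Next, $|M^*-M|\le X_1+X_2+X_3$, where $X_1,X_2,X_3$ are the volumes of the discordant points of $D$ in the zones
\[
t\le A/u^2,\qquad A/u^2<t\le t_0,\qquad t>t_0 .
\]
Put $R=\max\{1,u^{-1}(1-\rho)^{-1/2}\}$. By (\ref{qb}), (\ref{low}) and Lemma \ref{geo}(ii)--(iii), for $w\ge1$,
\begin{equation}\label{R}
\PP(R>w)=\frac1{\sigma^{2}}\int_0^{(uw)^{-2}}q(1-\eps)N(\eps)\,d\eps\le\frac{|D|\phi}{\sigma^2}\cdot\frac2{uw}\cdot\frac{2v}w\le\frac k{w^2}.
\end{equation}
Lemma \ref{geo}(i) gives $u\phi\int_Dt(z)\,dz\le k\ell$, and the second zone has volume at most $2L(A)$. Hence (\ref{p1}) yields
\begin{equation}\label{X12}
\E[X_1\mid x,y,\rho]\le kR\ell,\qquad \E X_1\le k\ell,\qquad \E X_2\le10\,p\,e^{2t_0u^2}L(A).
\end{equation}
Finally, $X_3\le2V(1-t_0)$.
\end{proof}

\section{Sojourn functionals below the extremal level}\label{sbelow}
In this section, nothing beyond continuity is assumed about $C$ at the origin.

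\medskip
\noindent\textbf{Condition 2}. There are $A>0$ and $\beta\in(0,1)$ such that $L(A)\le|D_T|^\beta$ for large $T$.

\begin{theorem}\label{below}
Assume \textbf{Conditions 1 and 2}, and $\limsup u^2(T)/\log T<2(1+\gamma d)$. Then
\[
d_W(W_T,\mathcal N)\le k\big(u\,\oC_T^{1/2}+T^{-c}\big),
\]
and $W_T\Rightarrow\mathcal N$ if and only if $u^2\oC_T\to0$. Under \textbf{Condition 1} alone, $W_T\Rightarrow\mathcal N$ fails whenever $\limsup u^2(T)/\log T>2(1+\gamma d)$.
\end{theorem}

\begin{proof}
We bound the three terms in (\ref{stein}), with $t_0=(1-\beta)/16$. Since $\sigma\ge\phi|D|\oC_T^{1/2}$, we have $\ell/\sigma\le u\oC_T^{1/2}$. Markov's inequality and Lemma \ref{geo}(i) give $L(A)\le ku^2|D|\oC_T$. Therefore
\[
\frac{p\,e^{2t_0u^2}L(A)}\sigma\le k\,e^{2t_0u^2}\sqrt{L(A)/|D|}\le k|D|^{-(1-\beta)/4}.
\]
For a small fixed $\eps$, (\ref{low0}) gives $\sigma^2\ge c|D|e^{-(1/2+\eps)u^2}$, which exceeds a positive power of $T$. This proves the bound. Necessity follows from $r_T\ge u\oC_T^{1/2}$ and Remark \ref{nec}.

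The same lower bound on $\sigma^2$ gives $r_T^2\ge c\,e^{(1/2-\eps)u^2}/|D|$. So $r_T$ is unbounded in the last case of the theorem, and Remark \ref{nec} applies again.
\end{proof}

\begin{remark}\label{comp}
Condition 6 of \cite{LRM} has three parts. The first is $u^2=o(\log T)$. The other two are
\begin{equation}\label{LRMc}
\frac{\sigma_1^2}{T^{1+\delta_1+\gamma d(1+\delta_2)}}\to\infty,\qquad
u^2\sup\{C(h):|h_t|\ge T^{\beta_1}\text{ or }\|h_s\|\ge T^{\gamma\beta_2}\}\to0,
\end{equation}
with $0<\beta_i<\delta_i<1$. The last requirement alone gives $L(A)\le kT^{\beta_1+\gamma d\beta_2}$ for every $A>0$. Since $u^2\oC_T\le A+u^2L(A)/|D|$, it also gives $u^2\oC_T\to0$ when $u^2=O(\log T)$. It therefore implies asymptotic normality in the whole range of Theorem \ref{below}.
\end{remark}

\section{Variance and reduction theorems for moving levels}\label{sred}

\noindent\textbf{Condition 3}. $C(h)=O(1/\log\|h\|)$ as $\|h\|\to\infty$.

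\medskip
\noindent\textbf{Condition 3$'$} (Berman's condition). $C(h)=o(1/\log\|h\|)$ as $\|h\|\to\infty$.

\medskip
\noindent\textbf{Condition 4} (doubling). $\limsup_{\eps\to0}V(2\eps)/V(\eps)<\infty$.

\medskip
Condition 4 holds, for instance, if near the origin
\begin{equation}\label{local}
1-C(h)\asymp\|h_s\|^{\alpha_1}+|h_t|^{\alpha_2},\qquad 0<\alpha_1,\alpha_2\le2 .
\end{equation}
In that case $v\asymp u^{-\kappa}$, with $\kappa=2d/\alpha_1+2/\alpha_2$.

If $C(h)\le B/\log\|h\|$ for large $h$, then $\{u^2C>A\}$ lies in a ball of radius $k+e^{Bu^2/A}$. So under Condition 3 we can fix $A$, depending only on $C$, such that
\begin{equation}\label{L}
L(A)\le e^{u^2/100}.
\end{equation}
Under Condition 3$'$, (\ref{L}) holds for every $A>0$. Iterating Condition 4 gives an exponent $n_0$ with
\begin{equation}\label{dbl}
V(w/u^2)\le k(1+w)^{n_0}v\quad(0<w\le7u^2/8),\qquad\text{and hence}\quad v\ge cu^{-2n_0}.
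\end{equation}

The two variables compared in \cite[Theorem 4]{LRM} are
\[
Y_T=\frac{M-\mu}{\phi\,\sigma_1},\qquad Y_{1,T}=\frac1{\sigma_1}\int_DZ(x)\,dx .
\]
We say that the reduction principle holds if $\E(Y_T-Y_{1,T})^2\to0$.

\begin{theorem}\label{red}
Assume \textbf{Condition 1}.
\begin{itemize}
\item[(i)] If (\ref{LRMc}) holds and $u^2\le2(\delta_1+\gamma d\delta_2)\log T$, the reduction principle holds.
\item[(ii)] Under \textbf{Conditions 3 and 4}, $\sigma^2\asymp\mu(\ell+v)$.
\item[(iii)] Under \textbf{Conditions 3$'$ and 4},
\[
\sigma^2\sim\phi^2\sigma_1^2+\mu\bar v,\qquad \bar v=\int_0^{u^2/4}V(w/u^2)\,\frac{e^{-w/4}}{2\sqrt{\pi w}}\,dw\asymp v,
\]
and the reduction principle holds if and only if $v/\ell\to0$.
\end{itemize}
\end{theorem}

The term $\mu\bar v$ corresponds to the variance found for integrable covariances in \cite{B92,Pham}.

\medskip
\begin{proof}
Since $\Cov(M,\int_DZ)=\phi\sigma_1^2$, (\ref{var}) gives
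\begin{equation}\label{rem}
\phi^2\sigma_1^2\,\E(Y_T-Y_{1,T})^2=\sigma^2-\phi^2\sigma_1^2=\int_0^1(q(\rho)-\phi^2)N(1-\rho)\,d\rho .
\end{equation}
The integrand is non-negative. The range $\rho\le A/u^2$ contributes at most $(e^A-1+o(1))\phi^2\sigma_1^2$. Outside this range, $N(1-\rho)\le|D|L(A)$.

(i) Put $\delta_0=\delta_1+\gamma d\delta_2$ and $\beta_0=\beta_1+\gamma d\beta_2$, so that $\sigma_1^2\ge|D|T^{\delta_0}$. Choose $t_0\in(0,1/2)$ with $2\delta_0t_0<\delta_0-\beta_0$. By Remark \ref{comp}, the range $A/u^2<\rho\le t_0$ contributes at most $k\phi^2|D|T^{\beta_0+2\delta_0t_0}=o(\phi^2\sigma_1^2)$. Since $\int_0^1q\le p$, the range $\rho>t_0$ contributes at most $\mu V(1-t_0)$, and
\[
\frac{\mu}{\phi^2\sigma_1^2}\le\frac{k\,e^{u^2/2}}{uT^{\delta_0}}\to0 .
\]
Letting $A\to0$ proves (i).

(ii), (iii) By (\ref{qb}), (\ref{L}) and (\ref{dbl}), the range $A/u^2<\rho\le3/4$ contributes at most $|D|L(A)e^{-4u^2/7}=o(\mu v)$. For $\rho>3/4$ we have $\phi^2=o(q(\rho))$ uniformly, and we substitute $\rho=1-w/u^2$. By (\ref{q}) and Lemma \ref{geo}(ii),
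\[
u^{-2}q(1-w/u^2)N(w/u^2)\sim\mu\,V(w/u^2)\,\frac{e^{-w/4}}{2\sqrt{\pi w}},
\]
uniformly for bounded $w$. Both sides are at most $k\mu v(1+w)^{n_0}w^{-1/2}e^{-w/4}$, and the interval $1\le w\le2$ shows that $\bar v\ge cv$. So this range contributes $(1+o(1))\mu\bar v$, with $\bar v\asymp v$. With (\ref{low}), this proves (ii). Under Condition 3$'$ we may let $A\to0$, and (iii) follows from (\ref{rem}) and (\ref{low}).
\end{proof}

\section{First Minkowski functional at an arbitrary moving level}\label{smain}

\begin{theorem}\label{main}
Under \textbf{Conditions 1, 3 and 4}, there are $c,k>0$, depending only on $C$ and $K$, such that for all large $T$
\[
c\min(1,r_T)\le d_W(W_T,\mathcal N)\le k\min(1,r_T).
\]
Moreover,
\[
r_T^2\asymp u^2\oC_T+\frac{V(u^{-2})}{|D_T|\,(1-\Phi(u))},
\]
and $W_T\Rightarrow\mathcal N$ if and only if $r_T\to0$.
\end{theorem}

\begin{proof}
Theorem \ref{red}(ii) gives the order of $r_T$, and also
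\begin{equation}\label{scale}
\sigma r_T\asymp\ell+v .
\end{equation}
The last assertion follows from the upper bound and Remark \ref{nec}. Fix $A$ as in (\ref{L}), write $L=L(A)$, and take $t_0=1/8$ in the definition of $X_2$ and $X_3$. Call two points $x,y$ \emph{tied} if $u^2C(x-y)>A$.

\medskip
\noindent\emph{Step 1: the upper bound.} By (\ref{X12}), (\ref{L}) and (\ref{dbl}), $\E X_1\le k\ell$ and $\E X_2=o(v)$. For fixed $\Lambda\ge2A$, let $X_3(\Lambda)$ be the part of $X_3$ coming from the points with $u^2(1-t)\ge\Lambda$. We claim that
\begin{equation}\label{X3}
X_3\le2V(\Lambda/u^2)+X_3(\Lambda),\qquad \E X_3(\Lambda)\le\big(ke^{-\Lambda/100}+o(1)\big)v,
\end{equation}
with $k$ independent of $\Lambda$. The first inequality is clear. For the second we integrate (\ref{p2}). Splitting according to the integer part of $u^2(1-C)$ and using (\ref{dbl}), we get, for every $\Lambda\ge0$,
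\begin{equation}\label{shell}
\int_{\{C>1/8,\ u^2(1-C)\ge\Lambda\}}e^{-u^2(1-C(h))/64}\,dh\le kve^{-\Lambda/100}.
\end{equation}
This handles the exponential term in (\ref{p2}).

If $u^2(1-t)\ge\Lambda$, the indicator in (\ref{p2}) vanishes unless $1-\rho>\Lambda/(2u^2)$ and $z$ is tied to both $x$ and $y$. For $\rho\ge3/4$, the relevant points $z$ have volume at most $2V(2(1-\rho))$. Their contribution is at most
\[
\frac2{\sigma^2}\int_{\Lambda/(2u^2)}^{1/4}q(1-\eps)N(\eps)V(2\eps)\,d\eps\le\frac{k\mu v^2}{\sigma^2}\int_{\Lambda/2}^\infty\frac{(1+w)^{2n_0}}{\sqrt w}\,e^{-w/4}\,dw\le kve^{-\Lambda/100}.
\]
For $\rho<3/4$, the relevant triples $(x,y,z)$ have volume at most $|D|L^2$. Their contribution is at most $\sigma^{-2}|D|L^2e^{-4u^2/7}$. This is $o(v)$, because $\sigma^2\ge c\mu v$ and $4/7-1/50>1/2$. So (\ref{X3}) holds.

Taking $\Lambda=2A$ gives $\E|M^*-M|\le k(\ell+v)$. By (\ref{scale}), the difference $\Delta=W_T^*-W_T$ satisfies $\E|\Delta|\le kr_T$. The upper bound follows from (\ref{stein}) and $d_W(W_T,\mathcal N)\le2$.

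\medskip
\noindent\emph{Step 2: the third moment.} We show that $\E W_T^3\ge cr_T$. In this step $x,y,z$ are deterministic, and $\I_x=\I_{Z(x)\ge u}$. We have $\E(M-\mu)^3=\int_{D^3}\chi$, where
\[
\chi(x,y,z)=\E[(\I_x-p)(\I_y-p)(\I_z-p)]=\Cov(\I_x\I_y,\I_z)-p\,\Gamma(x,z)-p\,\Gamma(y,z).
\]
Bounded increasing functions of a Gaussian vector with non-negative correlations have non-negative covariance \cite{Pitt}. Hence $\chi\ge-p\,\Gamma(x,z)-p\,\Gamma(y,z)$. By symmetry, the negative part of $\chi$ has integral at most $6pL\sigma^2$ over the triples that contain a tied pair.

Among those triples, consider the ones with $1-C(x-y)<u^{-2}$ and $1-C(x-z)<u^{-2}$. By Cauchy--Schwarz, they have volume at least $N(u^{-2})^2/|D|\ge c|D|v^2$. Given $Z(x)=w\ge u+4/u$, each of $Z(y)$ and $Z(z)$ has mean at least $u+2/u$ and variance at most $2/u^2$. So both exceed $u$ with conditional probability at least $1/2$, and
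\[
\chi\ge\tfrac12\big(1-\Phi(u+4/u)\big)-3p^2\ge cp .
\]
These triples contribute at least $c\mu v^2$.

Now take a triple with no tied pair. Multiply its three correlations by $\theta\in[0,1]$, and let $\chi_\theta$ be the resulting value of $\chi$, so that $\chi_0=0$. Plackett's identity \cite{Plackett} states that, for a non-degenerate Gaussian vector with standard marginals, the derivative of $\PP(Z_1,Z_2,Z_3\ge u)$ in the correlation $\rho_{12}$ is $q(\rho_{12})\,\PP(Z_3\ge u\mid Z_1=Z_2=u)$. Thus $d\chi_\theta/d\theta$ is the sum of
\[
C(x-y)\,q(\rho)\,\big[\Phi(u)-\Phi\big((u-m)/\tau\big)\big]
\]
and of the two analogous terms. Here $m$ and $\tau^2=1-\eta^2$ are given by (\ref{reg}), with $\rho=\theta C(x-y)$, $a=\theta C(x-z)$ and $b=\theta C(y-z)$. These correlations are at most $A/u^2$, so
\[
1/\tau-1\le\eta^2\le2(a+b)^2\le(a+b)/4,\qquad m\ge u(a+b)/2 .
\]
Hence $(u-m)/\tau\le u-u(a+b)/4$, and the bracket is at least $u\phi(a+b)/4$. All three terms are therefore non-negative, and the displayed one gives
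\[
\chi\ge\tfrac18\,u\phi^3\,C(x-y)\,C(x-z).
\]
The integral of $C(x-y)C(x-z)$ over $D^3$ is at least $\sigma_1^4/|D|$. Triples with a tied pair account for at most $3L\sigma_1^2$ of it. Since $u\phi^3\sigma_1^4/|D|\ge\mu\ell^2$, we obtain altogether
\[
\E(M-\mu)^3\ge c\mu(\ell^2+v^2)-k\,u\phi L\,\sigma^2 .
\]
Here $u\phi L=o(v)$ and $\sigma^2\asymp\mu(\ell+v)$. So the right-hand side is at least $c\sigma^4/\mu$, as claimed.

\medskip
\noindent\emph{Step 3: uniform integrability.} We show that for each $\eps>0$ there is $k_\eps$ such that, for large $T$ and every event $\mathcal E$,
\begin{equation}\label{UI}
\E[\,|\Delta|\,\I_{\mathcal E}]\le\big(\eps+k_\eps\PP(\mathcal E)^{1/2}\big)r_T .
\end{equation}
By (\ref{scale}), it suffices to bound each $X_i/(\ell+v)$ by a variable with arbitrarily small mean plus a variable bounded in $L^2$. Step 1 does this for $X_2$ and $X_3$. For $X_1$, (\ref{R}) and (\ref{X12}) give $\E[X_1\I_{R>\Lambda}]\le k\ell/\Lambda$. Fix a large $\Lambda$, and work on $\{R\le\Lambda\}$.

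Given $(x,y,\rho)$, write $U$ as an invertible linear image of a standard Gaussian vector $\xi\in\R^2$. Then $|Z(z)-Z^\circ(z)|\le\eta\|\xi\|$, and $\eta\le2ut\Lambda$ by (\ref{reg}). If $z$ is discordant, both $Z(z)$ and $Z^\circ(z)$ are therefore within
\[
\omega=2ut\,(1+\Lambda\|\xi\|)
\]
of $u$. In the first zone $\eta\le2A\Lambda/u$, so $\tau\ge1/2$. The density of $Z^\circ(z)$ at $w$ is then at most $2\phi e^{u|w-u|}$. Given $\xi$, the point $z$ is thus discordant with probability at most $4\omega\phi e^{u\omega}$, and
\[
\E[X_1\I_{R\le\Lambda,\,\|\xi\|>\Lambda'}]\le k\ell\,\E\big[(1+\Lambda\|\xi\|)\,e^{2A(1+\Lambda\|\xi\|)}\,\I_{\|\xi\|>\Lambda'}\big].
\]
This is an arbitrarily small multiple of $\ell$ for large $\Lambda'$.

Put $B=2(1+\Lambda\Lambda')$. On $\{R\le\Lambda,\ \|\xi\|\le\Lambda'\}$ we have $X_1\le Q(x)+Q(y)$, where
\[
Q(x)=|\{z\in D:u^2C(z-x)\le A,\ Z(z)\in I_z\}|,\qquad I_z=\{w:|w-u|\le BuC(z-x)\}.
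\]
Since $(x,y)$ is independent of $Z$, it remains to prove $\E Q(x)^2\le k(\ell^2+\ell v)$ for fixed $x$, with $k$ depending on $B$. For the points $z$ involved, $I_z\subset[u-AB/u,u+AB/u]$. Also $\phi\int_D|I_z|\,dz\le k\ell$, so $\E Q(x)\le k\ell$.

Consider two such points $z\ne z'$, and let $\varrho=C(z-z')$. If they are not tied, the joint density of $(Z(z),Z(z'))$ on $I_z\times I_{z'}$ is at most $2\phi(w)\phi(w')e^{\varrho ww'}\le k\phi^2$. These pairs contribute at most $k\ell^2$. For tied pairs and $w\in I_z$, we use
\[
\PP\big(Z(z')\ge u-AB/u\mid Z(z)=w\big)\le ke^{-u^2(1-\varrho)/16}.
\]
This is trivial if $u^2(1-\varrho)<4AB$. Otherwise the threshold exceeds the conditional mean by at least $u(1-\varrho)/2$, while the conditional variance is at most $2(1-\varrho)$. By (\ref{shell}), the integral of this bound over the points $z'$ tied to $z$ is at most $kv+kLe^{-7u^2/128}\le kv$. So tied pairs contribute at most $k\ell v$, and (\ref{UI}) is proved.

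\medskip
\noindent\emph{Step 4: the lower bound.} If $r_T>1$, then $W_T\ge-1$, and $d_W(W_T,\mathcal N)\ge\E(-1-\mathcal N)_+>0$.

Let $r_T\le1$. By (\ref{zero}) with $f(w)=w^2/2$ and by Step 2, $\E\Delta=\E W_T^3/2\ge c_0r_T$ for some $c_0>0$. Fix a smooth compactly supported $f_1$ equal to $w^2/2$ on $[-1,1]$, and let $f_n(w)=n^2f_1(w/n)$. Then $f_n''=1$ on $[-n,n]$, and $k_0=\|f_n''\|_\infty$ does not depend on $n$. The event $\mathcal E=\{\max(|W_T|,|W_T^*|)>n\}$ has probability at most $k/n$, by Step 1. By (\ref{UI}),
\[
\E[f_n'(W_T^*)-f_n'(W_T)]\ge\E\Delta-(1+k_0)\,\E[\,|\Delta|\,\I_{\mathcal E}]\ge c_0r_T/2,
\]
once we fix $\eps$ small and then $n$ large. By (\ref{zero}), the left-hand side equals $\E g(W_T)$, where $g(w)=wf_n(w)-f_n'(w)$. This is a fixed Lipschitz function with $\E g(\mathcal N)=0$. Hence $d_W(W_T,\mathcal N)\ge cr_T$.
\end{proof}

\begin{corollary}\label{cor}
Under \textbf{Conditions 1, 3$'$ and 4}, $W_T\Rightarrow\mathcal N$ if and only if $\mu/v\to\infty$. In that case, if $\bar v/\ell\to\vartheta\in[0,\infty)$, then $Y_T\Rightarrow\sqrt{1+\vartheta}\,\mathcal N$. If $v\asymp u^{-\kappa}$, as under (\ref{local}), the condition $\mu/v\to\infty$ is equivalent to
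\begin{equation}\label{crit}
2(1+\gamma d)\log T+(\kappa-1)\log\log T-u^2(T)\to+\infty .
\end{equation}
\end{corollary}

\begin{proof}
If $\mu/v\to\infty$, then $u^2=O(\log T)$ by (\ref{dbl}). Also
\[
\oC_T\le k|D|^{-1/2}+\sup\{C(h):\|h\|^{d+1}\ge|D|^{1/2}\}=o(1/\log T).
\]
So $u^2\oC_T\to0$, and the first assertion follows from Theorem \ref{main}. The second follows from Theorem \ref{red}(iii), since $\phi^2\sigma_1^2\sim\mu\ell$.

For the third, $2\log(\mu/v)=2(1+\gamma d)\log T-H(u^2)+O(1)$, where $H(w)=w-(\kappa-1)\log w$. Put $w_T=2(1+\gamma d)\log T+(\kappa-1)\log\log T$. Then $H(w_T)=2(1+\gamma d)\log T+O(1)$. As $H'\to1$ at infinity, $\mu/v\to\infty$ if and only if $w_T-u^2\to\infty$.
\end{proof}

\subsection{Examples}\label{examples}

\subsubsection*{Example 1: separable covariances}
Let $C(h)=(1+\|h_s\|^2)^{-a_1/2}(1+h_t^2)^{-a_2/2}$, with $0<a_1<d$ and $0<a_2<1$. Then $\kappa=d+1$ and $\oC_T\asymp T^{-\gamma a_1-a_2}$. Take $u^2=2b\log T$, with $b>0$. By Theorem \ref{red}(iii), the reduction principle holds if and only if $b\le1+\gamma d-\gamma a_1-a_2$. The central limit theorem holds if and only if $b\le1+\gamma d$, and then
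\[
d_W(W_T,\mathcal N)\asymp(\log T)^{1/2}\,T^{-(\gamma a_1+a_2)/2}+(\log T)^{-d/4}\,T^{-(1+\gamma d-b)/2}.
\]

\subsubsection*{Example 2: Gneiting covariances}
The nonseparable models of \cite{Gneiting} considered in \cite{LRM} are
\[
C(h)=\psi^{-d/2}\varphi(\|h_s\|^2/\psi),\qquad \psi=(1+a|h_t|^{2\alpha})^{\beta},\qquad a>0,\quad \alpha,\beta\in(0,1].
\]
Here $\varphi(w)=(1+\tilde cw^{\tilde\gamma})^{-\nu}$ with $\tilde c,\nu>0$ and $\tilde\gamma\in(0,1]$, or $\varphi(w)=E_\nu(-w^{\tilde\gamma})$ with $\nu\in(0,1]$ and $\tilde\gamma\in(0,1)$, where $E_\nu$ is the Mittag-Leffler function. In both cases $\varphi$ is bounded by a negative power at infinity. So is $C$: for large $h$, we have $C\le k|h_t|^{-\alpha\beta d}$ if $h_t^2\ge\|h_s\|$, and $C\le\varphi(c\|h_s\|)$ otherwise. Moreover, (\ref{local}) holds with $\alpha_1=2\tilde\gamma$ and $\alpha_2=2\alpha$. For all these parameters and all $\gamma\ge0$, asymptotic normality is thus equivalent to (\ref{crit}) with $\kappa=d/\tilde\gamma+1/\alpha$.

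\subsection{Optimality of the logarithmic decay}
The next construction imitates the stable regime for sums of random exponentials \cite{BBM}.

\begin{proposition}\label{sharp}
Let $\Omega$ be any function increasing to infinity, $K=[0,1]^d$ and $\gamma=1$. There are a covariance and a level satisfying \textbf{Conditions 1 and 4}, with $C(h)\le\Omega(\|h\|)/\log\|h\|$ for large $h$, and a sequence $T_j\to\infty$ along which $r_T\to0$ and $W_T\to0$ in probability.
\end{proposition}

\begin{proof}
Let $G(h)=\prod_{i=1}^{d+1}(1-|h_i|)_+$, and let $1=b_0<b_1<\cdots$ increase sufficiently fast. For $j\ge1$, put
\[
u_j^2=\log b_j,\qquad a_j=j/u_j^2,\qquad n_j=\lceil e^{3j/(2d+2)}\rceil,\qquad T_j=n_jb_j .
\]
Let $a_0=1-\sum_{j\ge1}a_j\ge1/2$ and $C(h)=\sum_{j\ge0}a_jG(h/b_j)$, and take an increasing level with $u(T_j)=u_j$. Near the origin $1-C(h)\asymp\|h\|$, so Conditions 1 and 4 hold. For $b_{j-1}\le\|h\|_\infty<b_j$ we have $C(h)\le2j/\log b_j$. This gives the decay bound, provided $\Omega(b_{j-1})\ge3j$ for $j\ge2$.

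Write $Z=\sum_j\sqrt{a_j}Z_j$, with independent fields $Z_j$ of covariance $G(\cdot/b_j)$. Let $T=T_j$ and $M'=\E[M\mid Z_j]$. Then
\[
\Var M'=\int_{D^2}\int_0^{a_jG((x-y)/b_j)}q(\rho)\,d\rho\,dx\,dy=\mu^2n_j^{-(d+1)}e^{j+o(j)}=\mu^2e^{-j/2+o(j)} .
\]
For the upper estimate, use the support of $G$ and $q\le2\phi^2e^j$. For the lower one, keep the pairs with $G\ge1-1/j$, which have volume at least $c|D|(b_j/j)^{d+1}$, and the values $u^2\rho\in[j-2,j-1]$.

Next, $\E(M-M')^2=\sigma^2-\Var M'$. Separating the pairs with $\|x-y\|_\infty<b_{j-1}$ from the others gives
\[
\frac{\E(M-M')^2}{\mu^2}\le\frac{(2b_{j-1})^{d+1}}{\mu}+\frac{2a_{j+1}}{p^2}\le e^{-j},
\]
if the $b_j$ increase fast enough; note that $\mu\ge b_j$. Hence $r_T=e^{-j/4+o(j)}$.

For a standard normal pair $(X,X')$ with correlation $\sqrt a$, and for $e_0>1$, Nelson's inequality \cite{Nelson} states that $\|\E[g(X)\mid X']\|_{e_0}\le\|g(X)\|_{1+a(e_0-1)}$. Thus
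\[
\|\PP(Z(x)\ge u\mid Z_j)\|_{7/4}\le p^{1/(1+3a_j/4)}\le p\,e^{3j/8+o(j)} .
\]
Cut $D$ into $n_j^{d+1}$ cubes of side $b_j$. Their contributions to $M'-\mu$ form $2^{d+1}$ families of independent centered variables. For such variables, $\E|\sum\xi_i|^{7/4}\le2\sum\E|\xi_i|^{7/4}$ \cite{vBE}. Therefore
\[
\|M'-\mu\|_{7/4}\le\mu\,n_j^{-3(d+1)/7}e^{3j/8+o(j)}=\mu\,e^{-15j/56+o(j)} .
\]
Since $15/56>1/4$, we conclude that $\E|W_{T_j}|\to0$.
\end{proof}

\section{Sojourn functionals for spherical random fields}\label{sph}
Let $\mathbb S_{d-1}$ be the unit sphere of $\R^d$, $d\ge2$, with its surface measure.

\medskip
\noindent\textbf{Condition 5}. $Z$ is a measurable centered Gaussian field on $\mathbb S_{d-1}\times\R$. Its covariance is a continuous function $C(\theta,\tau)$ of the angle $\theta$ and the absolute time lag $\tau$. Moreover, $C(0,0)=1$, $0\le C<1$ elsewhere, and $\sup_\theta C(\theta,\tau)\to0$ as $\tau\to\infty$. The level $u(T)$ tends to infinity.

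\medskip
Theorem 6 of \cite{LRM} treats restrictions of Euclidean fields to the sphere, with $u^2=o(\log T)$. Here $Z$ need not be such a restriction. Put $D=\mathbb S_{d-1}\times[0,T]$. Let $V(\eps)$ be the measure of the set of points of $\mathbb S_{d-1}\times\R$ whose correlation with a given point exceeds $1-\eps$.

\begin{theorem}
Under \textbf{Condition 5} in place of \textbf{Condition 1}, Theorems \ref{zb}, \ref{below}, \ref{red}(ii)--(iii), \ref{main} and Corollary \ref{cor} hold on $\mathbb S_{d-1}\times[0,T]$. Here $\gamma=0$, and \textbf{Conditions 3 and 3$'$} are read with $\tau$ in place of $\|h\|$, uniformly in $\theta$.
\end{theorem}

\begin{proof}
Apart from Lemma \ref{geo}, the proofs use the geometry only to bound the volume of the points within a given lag. This occurs in (\ref{L}) and in Corollary \ref{cor}, and the volume now grows linearly. So it suffices to check Lemma \ref{geo}.

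For (i), cover $\mathbb S_{d-1}\times[-T,2T]$ by three time shifts of $D$ and argue as before. For (ii), the overlap ratio is $(1-\tau/T)_+$, and the sets $\{1-C<\eps\}$ shrink to $(0,0)$. For (iii), the triangle inequality along a great circle gives $1-C(2\theta,2\tau)\le4(1-C(\theta,\tau))$ for $\theta\le\pi/2$. The volume element is proportional to $\sin^{d-2}\theta\,d\theta\,d\tau$, and $\sin2\theta\ge\sin\theta$ for $\theta\le\pi/3$. Hence $V(\eps/4)\le V(\eps)/2$ for small $\eps$, which gives (iii).
\end{proof}

\end{document}
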